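\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\title{The Exact Number of Cases in the Autonne-Takagi Decomposition of Dual Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

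\begin{document}
\maketitle

\begin{abstract}
This paper determines the least number of classes into which the $n\times n$ inputs of the dual Autonne-Takagi decomposition must be divided so that the problem is well posed on each class.
For dual complex symmetric and dual quaternion $\eta$-Hermitian matrices with $n\ge3$, the number is $\lceil (n+2)(n+3)/3\rceil$.
For the orthogonal diagonalization of dual real symmetric matrices it is $\lfloor (n+3)^2/4\rfloor-3$, whereas the known number for ordinary real symmetric matrices is $n$.
We also find the exact numbers for a single Takagi vector, which grow like $\frac12(\log_2 n)^2$.
For real symmetric matrices with $\epsilon^{r+1}=0$, $r\ge1$, the number is determined within a factor of four.
\end{abstract}

\section{Introduction}

A dual matrix stores a matrix together with a first-order variation, and its factorizations are used in kinematics and time-series analysis \cite{WDW}.
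Spectral and singular value decompositions of dual matrices were established in \cite{Gutin,Qi}.
Xu, Wei, and Yan \cite{XWY} gave the Autonne-Takagi decomposition of dual complex symmetric matrices (DTakagi), together with its quaternion $\eta$-Hermitian and real symmetric versions; see also \cite{YH}.

Their algorithms group the equal singular values of the standard part and then factor one block for each group.
The computation therefore depends on exact coincidences, which approximate data cannot confirm.
It is natural to ask how far this case distinction can be reduced by any method.

For ordinary real symmetric matrices the answer is known.
Ziegler and Brattka \cite{ZB} showed that an eigenbasis can be computed from approximations once the number of distinct eigenvalues is supplied.
Ziegler \cite{Z} proved that these $n$ cases are necessary, and that one eigenvector needs exactly $\lfloor\log_2n\rfloor+1$ cases.
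This is the closest earlier work, and we use its measure of complexity.
We know of no corresponding result for dual matrices.

This paper finds the exact numbers for all three dual decompositions.
They grow like $n^2/3$ in the complex and quaternion cases and like $n^2/4$ in the real case.
The growth is quadratic because a multiple dual eigenvalue can split in a limit, at the moment when two standard eigenvalues merge.
Coincidences can thus be created and destroyed repeatedly.
Interlacing limits how many are destroyed at once, and this yields a matching upper bound.

Section \ref{sec:pre} fixes the notation and defines the number of cases.
Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds.
Section \ref{sec:ext} treats a single vector and higher orders, and Section \ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

This section puts the three decompositions into one form.

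\subsection{Dual Numbers and Quaternions}

Let $\F\in\{\R,\C,\HH\}$.
We write $A=A_s+\epsilon A_i\in\mathbb{DF}^{n\times n}$, where $\epsilon^2=0$, and use the Euclidean norm of all real coefficients.
Dual real numbers are ordered lexicographically.
We put $\ord\sigma=0,1,2$ according as $\sigma\in\mathbb{DR}$ is invertible, a nonzero multiple of $\epsilon$, or zero.

An automorphism of $\HH$ takes any unit pure imaginary $\eta$ to $\jj$, so we assume $\eta=\jj$.
Let $\phi(q)=-\jj q\jj$ act entrywise, and put
\[
A^\sharp=\phi(A)^*,\qquad A_\pm=\tfrac12\bigl(A\pm\phi(A)\bigr),\qquad
\mathcal X=\{A\in\mathbb{DF}^{n\times n}:A^\sharp=A\}.
\]
Then $A^\sharp=A^\top$ over $\R$ and $\C$, and $A^\sharp=A^{\eta H}$ over $\HH$.
The field $\F_+$ fixed by $\phi$ is $\R$ in the first two cases and $\R+\R\jj$ in the third.
If $B^\sharp=B$, then $B_+$ is Hermitian over $\F_+$ and $B_-$ is skew-Hermitian.

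\subsection{Autonne-Takagi Decomposition}

A \emph{factor} of $A\in\mathcal X$ is a matrix $V\in\mathbb{DF}^{n\times n}$ such that
\begin{equation}
V^*V=I,\qquad A=V\Sigma V^\sharp,\qquad
\Sigma=\diag(\sigma_1,\dots,\sigma_n)\in\mathbb{DR}^{n\times n}.
\end{equation}
It determines $\Sigma=V^*A\phi(V)$.
If $\F\ne\R$, multiplying column $p$ by $\ii$ changes the sign of $\sigma_p$, and we call $V$ \emph{normalized} when all $\sigma_p\ge0$.
If $\F=\R$, every factor counts as normalized.
A \emph{change of basis} is a map $A\mapsto U^*A\phi(U)$ with $U$ dual unitary.
It takes $V$ to $U^*V$ and preserves $\Sigma$.

By the spectral theorem, the Autonne-Takagi theorem \cite{HJ}, and its quaternion version \cite{HZ}, we have $A_s=WDW^\sharp$ with $W$ unitary and $D=\diag(\lambda_1,\dots,\lambda_n)$ real.
We take $D\ge0$ if $\F\neq\R$.
Put $B=W^*A_i\phi(W)$.

\begin{definition}
A \emph{cluster} is a maximal set of indices on which $\lambda_p$ is constant.
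If $\F\ne\R$, the possibly empty set $\{p:\lambda_p=0\}$ is the \emph{null cluster}.
All other clusters, and all clusters when $\F=\R$, are \emph{ordinary}.
\begin{itemize}
\item The \emph{block} of an ordinary cluster is its principal submatrix in $B_+$. Its \emph{values} are the eigenvalues of the block. Its \emph{defect} is its size minus the number of distinct values.
\item The block of the null cluster is its principal submatrix in $B$. Its values are the singular values of the block. Its defect is its size minus the number of distinct positive values.
\end{itemize}
\end{definition}

The existence statement below is that of \cite{XWY}.
We include a proof because the formulas given there omit the second equation of \eqref{eq:Q}, which is already needed for $A=1+\epsilon\ii$.

\begin{lemma}\label{lem:structure}
Every $A\in\mathcal X$ has a factor, and the sizes and values of its clusters do not depend on $W$.
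For a normalized factor $V$, take $W=V_s$ and write $V=W(I+\epsilon Q)$. Then $Q^*=-Q$ and
\begin{equation}\label{eq:Q}
B_+=\Sigma_i+Q_+D-DQ_+,\qquad B_-=Q_-D+DQ_-.
\end{equation}
In particular, the blocks are then the corresponding submatrices of $\Sigma_i$.
\end{lemma}
\begin{proof}
Two choices of $W$ with the same $D$ differ by a unitary $U$ with $UD=D\phi(U)$.
This means $U_+D=DU_+$ and $U_-D=-DU_-$.
So $U$ is block diagonal with respect to the clusters, with entries in $\F_+$ on the ordinary ones, and it preserves the values.

The matrix $W(I+\epsilon Q)$ is unitary iff $Q^*=-Q$.
Then $Q^\sharp=-\phi(Q)$, and $A=V\Sigma V^\sharp$ becomes \eqref{eq:Q}.
For existence, use $U$ to make every block the diagonal matrix of its values, and put these values in $\Sigma_i$.
A skew-Hermitian solution of \eqref{eq:Q} is
\begin{equation}\label{eq:solve}
(Q_+)_{pq}=\frac{(B_+)_{pq}}{\lambda_q-\lambda_p},\qquad
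(Q_-)_{pq}=\frac{(B_-)_{pq}}{\lambda_q+\lambda_p},
\end{equation}
where an entry with zero denominator is set to zero.
\end{proof}

The form of $U$ also shows that the submatrix of $B$ indexed by two clusters has a norm independent of $W$.
The same holds for $B_+$ and $B_-$ when both clusters are ordinary.

\subsection{Well-Posed Classes}

Let $\cS(A)$ be the set of solutions for the input $A$. Until Section \ref{sec:ext}, these are the factors of $A$.

\begin{definition}\label{def:cases}
A set $\mathcal C\subseteq\mathcal X$ is \emph{well posed} if every $A\in\mathcal C$ has a solution $V$ such that
\[
\dist(V,\cS(A'))\to0\qquad\text{as }A'\to A\text{ within }\mathcal C.
\]
The \emph{case number} $N_\F(n)$ is the least number of well-posed classes that partition $\mathcal X$.
\end{definition}

The classes may be arbitrary sets.
If each branch of an algorithm returns a continuous function of the inputs that reach it, then the algorithm has at least $N_\F(n)$ branches.

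\section{Lower Bound for the Case Number of DTakagi}\label{sec:lower}

In this section we build a long chain of discontinuities that starts at the zero matrix.
Define
\begin{align}
f(1)&=0,& f(a+1)&=f(a)+1+\lfloor a/2\rfloor\quad(a\ge1),\label{eq:f}\\
g(z)&=\tfrac12z(z+1)\quad(0\le z\le3),& g(z+1)&=g(z)+1+\lfloor(2z+1)/3\rfloor\quad(z\ge3).\label{eq:g}
\end{align}
By induction, $f(a)=\lfloor(a+1)^2/4\rfloor-1$, and $g(z)+z+1=\lceil(z+2)(z+3)/3\rceil$ for $z\ge3$.
If $A$ has ordinary clusters of sizes $a_1,a_2,\dots$ and a null cluster of size $z$, with $z=0$ over $\R$, its \emph{label} is
\begin{equation}\label{eq:label}
\Phi(A)=g(z)+\sum_j f(a_j)+(\text{sum of the defects of all clusters}).
\end{equation}
The zero matrix has $\Phi(O)=f(n)+n-1$ if $\F=\R$, and $\Phi(O)=g(n)+n$ otherwise.

We say that $A$ \emph{escapes} to a set $\mathcal T$ if, for every $V\in\cS(A)$, there are $\delta>0$ and matrices $A^{(\nu)}\in\mathcal T$ with $A^{(\nu)}\to A$ and $\dist(V,\cS(A^{(\nu)}))>\delta$.
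We write $\mathcal T'\to\mathcal T$ if every member of $\mathcal T'$ escapes to $\mathcal T$.

Fix a finite partition into well-posed classes, and let $h(A)\ge1$ be the number of classes whose closures contain $A$.
The next lemma is a form of the nested discontinuity argument of \cite{Hertling,Z}.
It uses only that the graph of $\cS$ is closed, which holds for all problems in this paper.

\begin{lemma}\label{lem:chain}
If $A$ escapes to $\mathcal T$ and $h\ge m$ on $\mathcal T$, then $h(A)\ge m+1$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the class of $A$.
Take $V$ from Definition \ref{def:cases}, and take $\delta$ and $A^{(\nu)}$ for this $V$.
Choose an open neighborhood $\Omega$ of $A$ that meets only $h(A)$ classes and satisfies $\dist(V,\cS(A'))\le\delta$ for $A'\in\mathcal C\cap\Omega$.
The set $\{A'\in\Omega:\dist(V,\cS(A'))>\delta\}$ is open, since the graph is closed and closed balls are compact.
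It contains some $A^{(\nu)}$, so it meets at least $m$ classes, and it misses $\mathcal C$.
\end{proof}

Let $\cO(a,e)$ consist of the matrices with only ordinary clusters, one of size $a$ and defect $e$ and all others of size one.
For $\F\ne\R$ and $z\ge1$, let $\cN(z,e)$ consist of the matrices whose null cluster has size $z$ and defect $e$ and whose ordinary clusters have size one.

\begin{lemma}\label{lem:moves}
For $a,z,e\ge1$, the following relations hold.
\begin{enumerate}
\item[(1)] $\cO(a,e)\to\cO(a,e-1)$ and $\cN(z,e)\to\cN(z,e-1)$.
\item[(2)] $\cO(a+1,0)\to\cO(a,\lfloor a/2\rfloor)$.
\item[(3)] $\cN(z+1,0)\to\cN(z,\lfloor(2z+1)/3\rfloor)$.
\item[(4)] $\cN(z,0)\to\cO(z,z-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplication of a column by $\ii$ is an isometry of every solution set, so the given factor may be assumed normalized.
After a change of basis, $V=I$ and $A=\Sigma$.
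Throughout, $t\downarrow0$.

(1) Suppose that $p\ne q$ in the cluster carry the same value, which is positive if the cluster is null.
Add $\epsilon t\,ww^\top$ with $w=(e_p+e_q)/\sqrt2$.
One new simple value appears, and the defect drops by one.
By Lemma \ref{lem:structure}, every factor now has a column with standard part $wu$, where $|u|=1$.
This is at distance at least $1/\sqrt2$ from each column of $I$.

Otherwise the cluster is null and some index $p$ has value zero.
Add $\epsilon t\,\ii\,e_pe_p^\top$, which again lowers the defect by one.
Every factor has a column with standard part $e_pu$, where $uu^\sharp=\pm\ii$.
Since $\sqrt2=|uu^\sharp-1|\le2|u-1|$, the same distance bound holds.

(2) We use the converse of Cauchy interlacing \cite{FP,HJ}: if one number is chosen in each closed gap between consecutive eigenvalues of a real symmetric matrix, then the matrix is orthogonally similar to
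\begin{equation}\label{eq:border}
\begin{bmatrix}K&c\\c^\top&*\end{bmatrix},
\end{equation}
where $K$ has the chosen eigenvalues.
Let $s_0<\dots<s_a$ be the values.
Choose $s_1,s_1,s_3,s_3,\dots$, ending with $(s_{a-1}+s_a)/2$ when $a$ is odd.
This list is not a sublist of $s_0,\dots,s_a$, so $c\ne0$.

In the basis of \eqref{eq:border}, add $t$ to the last diagonal entry of the standard part of the cluster.
It splits into a singleton and a cluster with block $K$, whose defect is $\lfloor a/2\rfloor$.
By \eqref{eq:Q}, every factor has $\|V_i\|\ge\|c\|/t\to\infty$.

(3) Let $0<s_0<\dots<s_z$ be the values.
Multiply basis vectors by $\ii$ to replace $s_p$ by $-s_p$ whenever $3\mid p$.
The $z$ gaps between the resulting eigenvalues are the first $z$ intervals in the list that starts with $[-s_0,s_1]$ and continues with
\[
[s_{3j-2},s_{3j-1}],\quad[-s_{3j},-s_{3j-3}],\quad[s_{3j-1},s_{3j+1}],\qquad j=1,2,\dots.
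\]
Choose $0$ in the first gap, and $s_{3j-1},-s_{3j-1},s_{3j-1}$ in these three.
Then $K$ in \eqref{eq:border} has $\lfloor(z+1)/3\rfloor$ distinct positive singular values.
Also $c\neq0$, because $K$ is singular and the whole block is not.

The perturbation used in (2) leaves a null cluster with block $K$ and defect $z-\lfloor(z+1)/3\rfloor=\lfloor(2z+1)/3\rfloor$.
The sum of the two equations in \eqref{eq:Q} gives $\|V_i\|\ge\|c\|/t$ for every factor.

(4) Let $\Theta$ be the positive diagonal block of the null cluster.
Multiplying its basis vectors by $e^{-\ii\pi/4}$ changes this block to $\ii\Theta$.
Add $tI$ to its standard part.
The cluster becomes ordinary with block $(\ii\Theta)_+=O$, so its defect is $z-1$.
The second equation of \eqref{eq:Q} gives $\|V_i\|\ge\|\Theta\|/(2t)$ for every factor.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $n\ge1$ and $\F\in\{\R,\C,\HH\}$, we have $N_\F(n)\ge\Phi(O)+1$.
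\end{theorem}
\begin{proof}
The label is $f(a)+e$ on $\cO(a,e)$ and $g(z)+e$ on $\cN(z,e)$.
It drops by exactly one in relations (1) and (2), in (3) when $z\ge3$, and in (4) when $z\le3$.
These relations lead from the set containing $O$, which is $\cO(n,n-1)$ or $\cN(n,n)$, to the set $\cO(1,0)$ of label zero.
Lemma \ref{lem:chain} gives $h(O)\ge\Phi(O)+1$.
\end{proof}

\begin{remark}
Every step works with $\delta=1/2$.
Hence any partition into fewer classes has a matrix $A$ with the following property.
For each factor $V$ of $A$, there are matrices in the same class, arbitrarily close to $A$, with no factor within $1/2$ of $V$.
\end{remark}

\section{Exact Case Number of DTakagi}\label{sec:upper}

In this section we show that the label $\Phi$ defines well-posed classes.
We first compare labels when clusters merge.
For a Hermitian $K$ of order $a$, let $F(K)$ be $f(a)$ plus its defect as an ordinary block.
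For $K=K^\sharp$ of order $z\ge0$, let $G(K)$ be $g(z)$ plus its defect as a null block.

\begin{lemma}\label{lem:merge}
Let $K$ be a $2\times2$ block matrix with diagonal blocks $K_1,K_2$, where $K_2$ is nonempty.
\begin{enumerate}
\item[(1)] If $K$ is Hermitian and $K_1$ is nonempty, then $F(K)>F(K_1)+F(K_2)$.
\item[(2)] If $K=K^\sharp$, then $G(K)>G(K_1)+F((K_2)_+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We may assume that the orders are $a\ge b$.
If $b=1$, each eigenvalue of $K_1$ loses at most one in multiplicity in $K$.
So the defect drops by at most the number of multiple eigenvalues of $K_1$, which is at most $\lfloor a/2\rfloor<f(a+1)-f(a)$.
If $b\ge2$, then
\[
f(a+b)-f(a)-f(b)\ge\tfrac12(ab+1)>(a-1)+(b-1),
\]
and the right side bounds the sum of the two defects.

(2) Let the orders be $z\ge0$ and $b\ge1$, and put $\Delta(c)=g(c+1)-g(c)$.
From \eqref{eq:g},
\begin{equation}\label{eq:Delta}
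\Delta(c)\ge1+\lfloor(2c+1)/3\rfloor\quad(c\ge0),\qquad
\Delta(c)\ge2+\lfloor c/2\rfloor\quad(c\ge1).
\end{equation}

Suppose $b=1$.
Let $K_1$ have nullity $m_0$ and positive singular values of multiplicities $m_1,m_2,\dots$.
Its defect is $m_0+\sum_{j\ge1}(m_j-1)$.
Bordering lowers the nullity by at most one.
It lowers each other multiplicity by at most two, because $K^*K$ arises from $K_1^*K_1$ by a rank-one update and a bordering.
Thus the defect drops by at most
\[
\min(m_0,1)+\sum_{j\ge1}\min(m_j-1,2)
\le\frac{2m_0+1}3+\sum_{j\ge1}\frac{2m_j}3=\frac{2z+1}3<\Delta(z).
\]

For $b\ge2$, the two defects sum to at most $z+b-1$, so it suffices to prove
\[
g(z+b)-g(z)\ge z+b+f(b).
\]
For $b=2$ this reads $\Delta(z)+\Delta(z+1)\ge z+3$, which follows from \eqref{eq:Delta}.
Increasing $b$ by one adds $\Delta(z+b)\ge2+\lfloor b/2\rfloor$ on the left and $2+\lfloor b/2\rfloor$ on the right.
\end{proof}

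To pass from multiplicities to factors, we use the real vector space
\[
\cZ(A)=\{X\in\mathcal X:AX^*=XA^*\}.
\]
If $A=V\Sigma V^\sharp$ and $X=VYV^\sharp$, its defining equation is $\Sigma\phi(Y)=Y\Sigma$, that is,
\begin{equation}\label{eq:comm}
(\sigma_p-\sigma_q)(Y_+)_{pq}=0,\qquad(\sigma_p+\sigma_q)(Y_-)_{pq}=0.
\end{equation}
So $\dim\cZ(A)$ depends only on the numbers $\ord(\sigma_p-\sigma_q)$ and, if $\F\ne\R$, $\ord(\sigma_p+\sigma_q)$.

\begin{lemma}\label{lem:comm}
If $A^{(\nu)}\to A$ and $\dim\cZ(A^{(\nu)})=\dim\cZ(A)$, then every factor of $A$ is a limit of factors of $A^{(\nu)}$.
\end{lemma}
\begin{proof}
After a change of basis the given factor is $I$, and $X=\diag(1,\dots,n)\in\cZ(A)$.
Kernels of convergent linear maps converge when the limit has the same rank.
Hence there are $X^{(\nu)}\in\cZ(A^{(\nu)})$ tending to $X$.

Write $X_s^{(\nu)}=W^{(\nu)}D^{(\nu)}W^{(\nu)\sharp}$ with $D^{(\nu)}\to X$.
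By the proof of Lemma \ref{lem:structure}, every limit point of $W^{(\nu)}$ is a diagonal unitary matrix over $\F_+$.
Multiplying by such matrices, we arrange $W^{(\nu)}\to I$.
Formula \eqref{eq:solve} then gives factors $V^{(\nu)}\to I$ of $X^{(\nu)}$.

Now apply \eqref{eq:comm} to $A^{(\nu)}\in\cZ(X^{(\nu)})$.
For large $\nu$, all the sums, and all the differences with $p\ne q$, are invertible.
Therefore $V^{(\nu)*}A^{(\nu)}\phi(V^{(\nu)})$ is diagonal and Hermitian, hence real.
\end{proof}

\begin{theorem}[Case Number of DTakagi]\label{thm:main}
On each level set of $\Phi$, every factor of a matrix is a limit of factors along any sequence tending to that matrix. Moreover,
\begin{align*}
N_\R(n)&=\Bigl\lfloor\frac{(n+3)^2}{4}\Bigr\rfloor-3&&(n\ge1),\\
N_\C(n)=N_\HH(n)&=\Bigl\lceil\frac{(n+2)(n+3)}{3}\Bigr\rceil&&(n\ge3).
\end{align*}
For $n=1$ and $n=2$, the complex and quaternion numbers are $3$ and $6$, respectively.
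\end{theorem}
\begin{proof}
Let $A^{(\nu)}\to A$.
Pass to a subsequence along which $W^{(\nu)}$ and $D^{(\nu)}$ converge, and the clusters and the multiplicities of their values, including the nullity of the null block, are constant.
The limits $W,D$ decompose $A_s$, and $B^{(\nu)}\to B$.

Each ordinary cluster of $A$ is a union of ordinary clusters of $A^{(\nu)}$.
The null cluster of $A$ is the union of the null cluster of $A^{(\nu)}$ and possibly some ordinary ones.
The defect of each block of $A^{(\nu)}$ is at most the defect of its limit.
Joining these limits one at a time and using Lemma \ref{lem:merge}, we get
\begin{equation}\label{eq:usc}
\Phi(A^{(\nu)})\le\Phi(A).
\end{equation}

Suppose equality holds.
Then no clusters merge, no ordinary cluster becomes null, and every defect is preserved.
So no distinct values within a cluster merge, and no positive value of the null cluster tends to zero.
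By \eqref{eq:comm} for normalized factors, $\dim\cZ(A^{(\nu)})=\dim\cZ(A)$, and Lemma \ref{lem:comm} applies.
Every subsequence has a further subsequence of this kind, which proves the first statement.

Finally, apply \eqref{eq:usc} to $A/\nu\to O$.
This gives $0\le\Phi(A)\le\Phi(O)$ for every $A$, so $N_\F(n)\le\Phi(O)+1$.
Theorem \ref{thm:lower} gives equality, and the formulas follow from \eqref{eq:f} and \eqref{eq:g}.
\end{proof}

\begin{remark}
The number $N_\F(n)$ is also the least number of advice values, in the sense of \cite{Z}, with which a factor can be computed from arbitrarily accurate approximations of $A$.
Such an algorithm reads finitely many digits before each output, so each advice class is well posed.

Conversely, the level sets of $\Phi$ and the graph of $\cS$ are semialgebraic over $\mathbb Q$.
Suppose a rational open ball meets $\cS(A)$.
By Theorem \ref{thm:main}, there is a rational box around $A$ in which every matrix of label $\Phi(A)$ has a factor in that ball.
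Tarski's decision procedure \cite{Tarski} tests this for each box and ball.
A search thus yields nested balls that shrink to a factor.
The factor may depend on the approximations supplied, and we do not claim a single-valued continuous choice on a whole class.
\end{remark}

Algorithm \ref{alg:label} summarizes the optimal classification in exact arithmetic.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$A=A_s+\epsilon A_i\in\mathcal X$.}
Decompose $A_s=WDW^\sharp$ and form $B=W^*A_i\phi(W)$.\;
Set $\Phi=0$.\;
For each ordinary cluster with block $K$, add $F(K)$ to $\Phi$.\;
If $\F\ne\R$, add $G(K)$ to $\Phi$, where $K$ is the block of the null cluster.\;
\KwOut{The label $\Phi\in\{0,\dots,N_\F(n)-1\}$.}
\caption{Optimal Case Label for DTakagi}\label{alg:label}
\end{algorithm}

\section{Takagi Vectors and Higher Orders}\label{sec:ext}

The same method applies to two related problems.

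\subsection{A Single Takagi Vector}

A \emph{Takagi vector} of $A$ is a vector $v\in\mathbb{DF}^n$ with $v^*v=1$ and $A\phi(v)=v\sigma$ for some $\sigma\in\mathbb{DR}$.
Completing $v$ to a dual unitary matrix and factoring the remaining block shows that these are exactly the columns of factors.
We normalize them as before.
If $A=D+\epsilon B$ and $v$ belongs to an ordinary cluster, then $v_s$ is supported on that cluster, has entries in $\F_+$, and satisfies
\begin{equation}\label{eq:vector}
B_+v_s=v_s\sigma_i+(\sigma_sI-D)(v_i)_+,\qquad B_-v_s=(\sigma_sI+D)(v_i)_-.
\end{equation}

\begin{theorem}[Case Number of One Vector]
Let $n\ge1$ and $k=\lfloor\log_2n\rfloor$.
When $\cS(A)$ is the set of Takagi vectors, the case number is $\binom{k+2}2$ for $\F=\R$ and $\binom{k+3}2$ for $\F=\C,\HH$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
We apply Ziegler's logarithmic label \cite{Z} twice.
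If $A$ has ordinary clusters, let the least of their sizes lie in $[2^\alpha,2^{\alpha+1})$.
Among the ordinary clusters of size below $2^{\alpha+1}$, let the least multiplicity of a value lie in $[2^\beta,2^{\beta+1})$.
There are $\binom{k+2}2$ integer labels $0\le\beta\le\alpha\le k$.
Take a normalized $v$ in a cluster of size below $2^{\alpha+1}$, with a value of multiplicity below $2^{\beta+1}$.

Let $A^{(\nu)}\to A$ with the same label.
Construct factors $V^{(\nu)}$ by \eqref{eq:solve}, and pass to a subsequence as in Theorem \ref{thm:main}.
Neither the cluster nor the value of $v$ can split, since one part would be too small.
So the columns of $V^{(\nu)}$ in this cluster converge to those of a factor $V$ of $A$.
The vector $y=V^*v$ satisfies $(\sigma_p-\sigma)(y_+)_p=(\sigma_p+\sigma)(y_-)_p=0$.
It is therefore supported on the cluster, and it satisfies the corresponding equations for $A^{(\nu)}$.
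Thus $V^{(\nu)}y$ are Takagi vectors tending to $v$.

For $\F\ne\R$, the matrices $A=\epsilon A_i$ remain.
If $A_i\ne O$, use the label $\beta$ of the least multiplicity of a positive singular value.
The same argument applies with $Q=O$.
With the class $\{O\}$, this adds $k+2$ classes.

\emph{Lower bound.}
Put $T(\alpha)=\alpha(\alpha+3)/2$.
Consider an ordinary cluster of size $a\ge2^\alpha$, and let $m=\lfloor a/2\rfloor$.
It \emph{admits the grade} $T(\alpha)$ if its block is scalar.
For $0\le\beta<\alpha$, it admits the grade $T(\alpha-1)+1+\beta$ if its values are
\[
\theta\pm s_1,\ \dots,\ \theta\pm s_m,\qquad\text{with one more }\theta+s_1\text{ if $a$ is odd},
\]
where $0<s_1\le\dots\le s_m$ and each $s_j$ occurs at least $2^\beta$ times in $s_1,\dots,s_m$.

We claim that $h(A)\ge\gamma+1$ if all clusters are ordinary and admit grades at least $\gamma$.
This is trivial for $\gamma=0$.
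For the induction step, let a normalized $v$ be given, and change basis so that $A$ is diagonal.
By Lemma \ref{lem:chain}, it suffices to perturb the cluster of $v$ so that its grade drops by one and all Takagi vectors stay away from $v$.

If the block is scalar, add $\epsilon t(2P-I)$ to the cluster.
Here $P$ is an orthogonal projector over $\F_+$ of rank $\lceil a/2\rceil$ that does not have $v_s$ as an eigenvector.
If $\beta\ge1$ and $v_s$ has value $\theta\pm s$, raise $2^{\beta-1}$ copies of $s$ to $s+t$ in both eigenspaces.
Choose the subspaces so that $v_s$ ceases to be an eigenvector.
In both cases, the standard parts of the Takagi vectors lie in a fixed finite union of subspaces that misses $v_s$.

If $\beta=0$, choose an orthonormal eigenbasis of the block and put $\tau=s_1-t$.
For odd $a$, the value $\theta+s_1$ is multiple, so we can take the extra eigenvector $u$ not parallel to $v_s$; lower its value to $\theta+\tau$.
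For even $a$, put $u=0$.
Rotate the basis in the plane of each pair $\theta\pm s_j$ to obtain
\[
\theta I+\begin{bmatrix}\tau&c_j\\c_j&-\tau\end{bmatrix},\qquad
c_j=\sqrt{s_j^2-\tau^2}\ge\sqrt{s_1t}.
\]
Add $t$ to the standard part on the second vector of each plane.
We get two clusters with scalar blocks and sizes at least $2^{\alpha-1}$.
By \eqref{eq:vector}, a Takagi vector $v'$ in either of them satisfies
\[
\|(I-uu^*)v'_s\|\le\sqrt{t/s_1}\,\|v'_i\|.
\]
Such vectors cannot accumulate at $v$ as $t\to0$.
Vectors in the other clusters have standard parts orthogonal to $v_s$.
The claim follows, and for $\F=\R$ it gives $h(O)\ge T(k)+1=\binom{k+2}2$.

For $\F\ne\R$, let $\mathcal T_\beta$ consist of the matrices $\epsilon B\in\mathcal X$ with $B$ nonsingular and all singular values of multiplicity at least $2^\beta$.
In each of the following steps we change basis so that $A$ is diagonal and $v=e_1$.
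The matrices $\epsilon t\ii I$ show that $O$ escapes to $\mathcal T_k$, because their Takagi vectors satisfy $\ii\phi(v'_s)=\pm v'_s$.
For $\beta\ge1$, add $\epsilon tP$, where $P$ is a real orthogonal projector of rank $2^{\beta-1}$ within the eigenspace of $e_1$, and $e_1$ is not an eigenvector of $P$.
This gives $\mathcal T_\beta\to\mathcal T_{\beta-1}$.
From $\mathcal T_0$, the perturbation in Lemma \ref{lem:moves}(4) produces one cluster of grade $T(k)$, and \eqref{eq:vector} gives $\|v_i'\|\to\infty$ for all its Takagi vectors.
These $k+2$ further steps yield $h(O)\ge\binom{k+3}2$.
\end{proof}

\subsection{Real Symmetric Matrices of Higher Order}

Let $N^{[r]}(n)$ be the case number for the orthogonal diagonalization of symmetric matrices over $\R[\epsilon]/(\epsilon^{r+1})$.
Factors exist by Rellich's theorem on analytic diagonalization \cite{Kato}.
Now $\ord$ denotes the order of vanishing in $\epsilon$, with $\ord0=r+1$.
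For $1\le l\le r+1$, the kernel of $A-\sigma I$ modulo $\epsilon^l$ has real dimension $\sum_p\min(l,\ord(\sigma_p-\sigma))$.
So the multiset of eigenvalues $\sigma_p$ is independent of the factor.

\begin{theorem}[Higher Orders]
For $r\ge1$ and $n\ge2$,
\[
n+r\Bigl(\Bigl\lfloor\frac{(n+1)^2}4\Bigr\rfloor-1\Bigr)\le N^{[r]}(n)\le1+(r+1)\binom n2.
\]
The upper bound is at most four times the lower bound.
\end{theorem}
\begin{proof}
The symmetric matrices commuting with $A$ form a space of real dimension $n(r+1)+\sum_{p<q}\ord(\sigma_p-\sigma_q)$.
Classify the inputs by this dimension.
The proof of Lemma \ref{lem:comm} applies, since the Taylor coefficients of eigenvectors for simple eigenvalues can locally be chosen continuously.
This gives the upper bound.

For the lower bound, change basis so that $A$ is diagonal and the given factor is $I$.
We use two perturbations.

(a) If $\sigma_p=\sigma_q$, add $t\epsilon^rww^\top$ with $w=(e_p+e_q)/\sqrt2$.
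Every factor then has a column with constant term $\pm w$.

(b) Let $l<r$.
Suppose that $a+1\ge2$ eigenvalues form a full congruence class modulo $\epsilon^{l+1}$ and are distinct modulo $\epsilon^{l+2}$.
Write their submatrix as $\lambda I+\epsilon^{l+1}S(\epsilon)$.
Bring $S(0)$ to the form \eqref{eq:border} used in Lemma \ref{lem:moves}(2), with last basis vector $w$, and add $t\epsilon^lww^\top$.
By Lemma \ref{lem:structure} for $tww^\top+\epsilon S(0)$, one eigenvalue leaves the class.
The other $a$ form $\lfloor a/2\rfloor$ pairs, and possibly a singleton, modulo $\epsilon^{l+2}$.
A unit eigenvector $v_0+\epsilon v_1+\cdots$ for the departing eigenvalue has $v_0=\pm w$.
The coefficient of $\epsilon^{l+1}$ in its equation gives $\|v_1\|\ge\|c\|/t$.

For $0\le l<r$, let $\mathcal P(l,a,e)$ be the set of matrices whose eigenvalues
\begin{itemize}
\item are all congruent modulo $\epsilon^l$;
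\item form one class of size $a$ and otherwise singletons modulo $\epsilon^{l+1}$;
\item form $e$ pairs and otherwise singletons modulo $\epsilon^{l+2}$;
\item are distinct modulo $\epsilon^{l+3}$, if $l+2\le r$.
\end{itemize}
Starting from $O$, we reach $\mathcal P(r-1,n,0)$ by $n-1$ steps of type (a).
Step (b) gives $\mathcal P(l,a+1,0)\to\mathcal P(l,a,\lfloor a/2\rfloor)$.
Here the last condition is obtained by a further small change of the eigenvalues, which is allowed because $\dist(I,\cS(A'))>\delta$ is an open condition.
Next, $\mathcal P(l,a,e)\to\mathcal P(l,a,e-1)$ for $e\ge1$: apply (a) to one pair if $l+1=r$, and otherwise apply (b) to that pair at order $l+1$.

Thus $f(n)$ steps lead from $\mathcal P(l,n,0)$ to $\mathcal P(l,1,0)$, which equals $\mathcal P(l-1,n,0)$ when $l\ge1$.
Lemma \ref{lem:chain} gives $h(O)\ge n+rf(n)$.
The last statement follows from $f(n)\ge n(n-1)/4$.
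\end{proof}

\section{Examples}\label{sec:ex}

The first example shows the mechanism of the lower bound, and the second shows where interlacing saves a class.
Table \ref{tab} lists the exact numbers for small $n$.

\begin{example}
Over $\R$, let
\[
A(t)=\begin{bmatrix}0&0&\epsilon\\0&0&0\\\epsilon&0&t\end{bmatrix}.
\]
For $t\ne0$ the eigenvalues are $0,0,t$, the label is $2$, and every factor has $\|V_i\|\ge1/|t|$.
At $t=0$ the eigenvalues are $-\epsilon,0,\epsilon$ and the label is $3$.
So the double eigenvalue has split in the limit.
Deleting the middle row and column gives a family with two distinct eigenvalues for every $t$ and the same unbounded factors.
Hence the number of distinct eigenvalues, which suffices for ordinary matrices, does not suffice for dual matrices.
\end{example}

\begin{example}
For $n=4$ and $\F=\C$, the chain in Theorem \ref{thm:lower} has fourteen members,
\begin{align*}
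&\cN(4,4)\to\cN(4,3)\to\cN(4,2)\to\cN(4,1)\to\cN(4,0)\to\cN(3,2)\to\cN(3,1)\\
&\quad\to\cN(3,0)\to\cO(3,2)\to\cO(3,1)\to\cO(3,0)\to\cO(2,1)\to\cO(2,0)\to\cO(1,0).
\end{align*}
The set $\cN(3,3)$ does not occur, and it shares the label $9$ with $\cN(4,0)$.
It has no limit point in $\cN(4,0)$, because a $4\times4$ matrix with a zero $3\times3$ block has rank at most two.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{lrrrrrrrr}
\toprule
$n$&1&2&3&4&5&6&7&8\\
\midrule
Ordinary real symmetric \cite{Z}&1&2&3&4&5&6&7&8\\
Dual real symmetric&1&3&6&9&13&17&22&27\\
Dual complex symmetric or $\eta$-Hermitian&3&6&10&14&19&24&30&37\\
One vector, dual real&1&3&3&6&6&6&6&10\\
One vector, dual complex or quaternion&3&6&6&10&10&10&10&15\\
\bottomrule
\end{tabular}
\caption{Exact case numbers.}\label{tab}
\end{table}

\section{Conclusion}

The case distinction in the dual Autonne-Takagi decomposition can be reduced to the single integer \eqref{eq:label}, and no classification with fewer classes is well posed.
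This settles the question in every dimension over the real numbers, the complex numbers, and the quaternions, and the count for one Takagi vector is exact as well.
For real symmetric matrices with $\epsilon^{r+1}=0$ the number has order $rn^2$, but its exact value for $r\ge2$ and $n\ge3$ remains open.

\end{document}
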